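\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\M}{\mathcal M}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Inconsistency of common-covariance Gaussian mixture imputation when another item is zero-inflated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang and Kim (2018) impute missing items from a Gaussian mixture with a common covariance matrix, letting the number of components $G$ grow to obtain robustness. In this paper, we show that a point mass of any size in one item can destroy this robustness for the other items, even under independence and completely random nonresponse. We assume bounded densities for the nonzero values, finite third moments, and a positive fraction of complete records without zeros. For every $G$ up to a fixed fraction of the sample size $n$, maximum likelihood then keeps the imputation variance bounded away from zero for each item whose rate of observed zeros is below the largest such rate, $\eta$. Any such item that is nonnegative and subject to missingness is imputed inconsistently. If a single one of the $p$ items attains $\eta$, BIC selects $\{2\eta/(p+1)+o_p(1)\}n/\log n$ components. The bias of a proportion can be arbitrarily close to the whole nonresponse rate. We also construct smooth unbounded densities for which the error exceeds any prescribed rate along a subsequence, for all $G$ below a prescribed bound $o(n)$.
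\end{abstract}

\section{Introduction}

Survey items such as sales, inventories and income often equal zero for a positive fraction of units. Such items are commonly kept in an imputation model because they help to predict other items. Fractional imputation (Kim, 2011) needs a joint model for all of them, and Gaussian mixtures are a convenient choice (Di Zio et al., 2007). Sang and Kim (2018) proposed to fit a mixture with a common covariance matrix by maximizing the observed likelihood, and to select the number of components by the Bayesian information criterion (BIC). They state order consistency for finite mixtures, and $\sqrt n$-consistency for continuous densities that mixtures approximate fast enough.

When the data have a smooth density, much is known about methods of this kind. Shen et al.\ (2013) obtained adaptive rates for Bayesian mixtures with a common covariance. Ch\'erief-Abdellatif and N\"af (2026) and Zou et al.\ (2026) obtained rates for Bayesian and sieve likelihood estimators under nonmonotone missingness at random. Since every distribution is a weak limit of common-covariance mixtures, one might hope that consistency for smooth parameters needs no density at all. The zeros would be blurred slightly, and the other items would be unaffected.

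In this paper, we show that this improvement is impossible. The likelihood spends the growing number of components on the items with the most zeros, and the resolution for the other items does not improve. No rule for choosing $G$, up to a fixed fraction of $n$, avoids this. We also find the exact growth of the order selected by BIC, and we prove that the same procedure is consistent for bounded densities, under missingness at random with positive complete-case probability.

We note several related phenomena. With unequal covariances the mixture likelihood is unbounded, and a common covariance is the classical remedy (Day, 1969). A global bandwidth chosen by likelihood cross-validation can be spoiled by the tails (Schuster and Gregory, 1981). Under misspecification the posterior number of components diverges (Cai et al., 2021). Closest in spirit, Loaiza-Ganem et al.\ (2022) showed that, for data on a manifold, the likelihood can tend to infinity along models that converge to a wrong distribution. In our setting the likelihood is bounded for each $G$ considered, and every near-maximizer is wrong. Special models for semicontinuous items are well established (Javaras and van Dyk, 2003). The failure shown here concerns the remaining items, which may be continuous. To our knowledge, neither this failure nor the limit for BIC has been shown before.

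Section \ref{sec:setup} fixes the notation and Section \ref{sec:theory} gives the main theorems. Section \ref{sec:ext} treats categorical auxiliary variables and continuous data. Section \ref{sec:ex} measures the bias in two examples, and Section \ref{sec:disc} concludes. The proofs are in the Appendix.

\section{Basic Setup}\label{sec:setup}

Let $Y=(y_1,\dots,y_p)$ with $p\ge2$, and let $R\subseteq\{1,\dots,p\}$ be the set of observed items. The sample consists of $n$ independent copies of the record $O=(R,Y_R)$. Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density. Let $\M_G$ be the set of mixtures
\[
m(y)=\sum_{g=1}^G\alpha_g\phi_\Sigma(y-\mu_g),\qquad \alpha_g\ge0,\quad \sum_g\alpha_g=1,
\]
with arbitrary means and arbitrary positive definite $\Sigma$. Let $m_r$ be the marginal density of the items in $r$, with $m_\emptyset=1$, and put
\[
l_n(m)=\frac1n\sum_{i=1}^n\log m_{R_i}(Y_{i,R_i}),\qquad L_n(G)=\sup_{m\in\M_G}l_n(m).
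\]
We call $m\in\M_G$ a \emph{fit of order $G$} if $l_n(m)\ge L_n(G)-1$. Thus a fit may miss the maximal log-likelihood by as much as $n$.

The criterion of Sang and Kim (2018) is
\[
\mathrm{BIC}(G)=-2nL_n(G)+(p+1)G\log n .
\]
Its range must be restricted, because $L_n(n)=\infty$. Let $\hat G$ minimize it over $G\le\bar G_n$, where $\bar G_n=o(n)$ and $\bar G_n\log n/n\to\infty$. The \emph{BIC fit} $\hat m$ is any member of $\M_{\hat G}$ with $l_n(\hat m)\ge L_n(\hat G)-1/n$.

For bounded $U$, the imputed estimator of $\theta=E\{U(Y)\}$ is
\begin{equation}\label{est}
\hat\theta(m)=\frac1n\sum_{i=1}^nE_m\{U(Y)\mid Y_{R_i}=Y_{i,R_i}\}.
\end{equation}
This is the limit of fractional imputation as the number of imputed values grows. Finitely many conditionally unbiased imputations, drawn independently across units, change (\ref{est}) by $O_p(n^{-1/2})$.

Define the \emph{type} of a record as $(Z,S)$, where $Z=\{j\in R:y_j=0\}$ and $S=R\setminus Z$. Types of probability zero are ignored, and $w$ denotes the smallest probability of a remaining type. The rates of observed zeros are
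\[
\eta_j=\pr(j\in Z),\qquad \eta=\max_j\eta_j .
\]

\section{Asymptotic theory}\label{sec:theory}

In this section, we first describe the fitted covariance and the selected order, and then turn to the imputed estimator. We use the following assumptions.
\begin{itemize}
\item[](\textit{B1}) Given any type with $S\ne\emptyset$, the vector $Y_S$ has a density bounded by $B$.
\item[](\textit{B2}) $E\|Y\|^3\le B$.
\item[](\textit{B3}) With positive probability, a record is complete and contains no zero.
\end{itemize}
Assumption (\textit{B1}) says that zeros are the only source of ties. The assumptions allow dependent items and nonmonotone patterns, and they do not require missingness at random.

\begin{theorem}\label{thm:cov}
Assume (B1)--(B3) and $\eta>0$. There is a constant $C$, depending only on $p$, $B$ and the type probabilities, such that the following holds with probability tending to one. For every $G\le wn/5$, we have $|L_n(G)-\eta\log G|\le C$, and every fit of order $G$ satisfies
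\begin{equation}\label{cov}
\|\Sigma\|\le C,\qquad C^{-1}\le G^2\det\Sigma\le C,\qquad
(\Sigma^{-1})_{jj}\le C\ \text{ whenever }\eta_j<\eta .
\end{equation}
\end{theorem}

Note that $1/(\Sigma^{-1})_{jj}$ is the within-component variance of $y_j$ given all other items. It is a lower bound for the variance used to impute $y_j$ in any pattern.

To see why the theorem holds, take $\Sigma$ diagonal with standard deviations $\sigma_j\le1$. The zeros contribute $\sum_j\eta_j\log(1/\sigma_j)$ to $l_n$. The records without zeros must be covered by $G$ ellipsoids, which requires $\sum_j\log(1/\sigma_j)\le\log G+O(1)$. This linear program gives the whole budget to the largest $\eta_j$.

\begin{theorem}\label{thm:bic}
Assume (B1)--(B3), and suppose that exactly one item has $\eta_j=\eta>0$. Then
\[
\frac{\hat G\log n}{n}\longrightarrow\frac{2\eta}{p+1}\quad\text{in probability.}
\]
\end{theorem}

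Thus, to first order, the selected number of components measures the rate of zeros and is unrelated to any cluster structure.

Say that a distribution on the line has a \emph{normal factor} if it equals $\nu*N(0,s^2)$ for some distribution $\nu$ and some $s>0$. Such a distribution has a positive analytic density. Hence a nonnegative item, a bounded item or an item with an atom has no normal factor.

\begin{theorem}\label{thm:inc}
Assume (B1)--(B3). Suppose that $\eta_j<\eta$, that $\pr(j\notin R)>0$, and that the distribution of $y_j$ given $j\notin R$ has no normal factor. Then there are a bounded Lipschitz function $U$ of $y_j$ alone and a number $\delta>0$ such that
\[
\pr\{\hat\theta(m)\ge\theta+\delta\ \text{ for every fit $m$ of every order } G\le wn/5\}\longrightarrow1 .
\]
\end{theorem}

Theorem \ref{thm:inc} covers BIC, the orders $G=o(n)$ in Theorem 4.3 of Sang and Kim (2018), and an oracle that picks $G\le wn/5$ knowing $\theta$. The next theorem shows that the zeros are responsible. In it, missingness at random means that $\pr(R=r\mid Y=y)=\pi_r(y_r)$ with $\sum_r\pi_r(y_r)=1$ for all $y$.

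\begin{theorem}\label{thm:con}
Suppose that $Y$ has a density which is bounded together with all its marginals, and that $E\|Y\|^3<\infty$. Assume missingness at random, with a complete-case probability that is positive almost surely. Then $\hat\theta(\hat m)\to\theta$ in probability for every bounded Lipschitz $U$.
\end{theorem}

\section{Extension}\label{sec:ext}

Sang and Kim (2018, Section 5) let the proportions $\alpha_g(X)$ depend on a fully observed categorical variable $X$. If $y_1$ is always observed, it is natural to take $X$ to be the indicator of $y_1=0$. This does not help. Theorems \ref{thm:cov} and \ref{thm:inc} hold for that model whenever $X$ takes finitely many values, with $X$ included in the type. Indeed, our upper bound on the likelihood treats each type separately and uses only the shared $G$ and $\Sigma$. Our lower bound uses proportions that are free of $X$.

The result also limits what is possible for continuous data. Their assumption (A5) asks for a continuous density with a finite second moment. The following theorem shows that this alone yields no rate, so further conditions, such as their approximation condition (A8), cannot simply be dropped.

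\begin{theorem}\label{thm:slow}
Let $a_n\to0$ and $G_n=o(n)$. Let $p=2$, let $y_2$ have any bounded density supported in $[0,1]$, and let $\theta=\pr(y_2\notin[0,1])=0$. Suppose that $y_1$ is independent of $y_2$ and always observed, and that $y_2$ is observed with probability $1/2$, independently of $Y$. There is an infinitely differentiable, unbounded density for $y_1$, with all moments finite, such that
\[
\limsup_{n\to\infty}\pr\{\hat\theta(m)\ge a_n\ \text{ for every fit $m$ of every order }G\le G_n\}=1 .
\]
\end{theorem}

\section{Examples}\label{sec:ex}

We now measure the bias in a simple design. The item $y_1$ is always observed. It equals zero with probability $\eta\in(0,1)$ and is otherwise uniform on $[1,2]$. The item $y_2$ is independent of $y_1$ and is observed with probability $q\in(0,1)$, independently of $Y$. The respondents alone estimate the distribution function $F_2$ of $y_2$ at rate $n^{-1/2}$.

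\begin{theorem}\label{thm:size}
\emph{(a)} For every $\eta$, $q$ and $\epsilon\in(0,1)$ there is a finite union of intervals $\mathcal A$ with the following property. If $y_2$ is uniform on $\mathcal A$ and $\theta=\pr(y_2\in\mathcal A)=1$, then with probability tending to one $\hat\theta(m)\le q+\epsilon$ for every fit of every order $G\le wn/5$.

\emph{(b)} Let $y_2$ be uniform on $[0,1]$, $q=1/2$ and $\eta\le1/4$. Let $\hat F_2$ be the imputed distribution function from the BIC fit. For an absolute constant $c>0$, with probability tending to one,
\[
\sup_t|\hat F_2(t)-F_2(t)|\ge\frac{c\,\eta}{\log(1/\eta)} .
\]
\end{theorem}

In part (a), any imputation that keeps the observed values gives an estimate of at least $q-o_p(1)$. The bias is therefore nearly the largest possible, however small $\eta$ is. Part (b) shows that for one fixed, simple distribution the error is at least proportional to $\eta$, up to a logarithm.

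\section{Discussion}\label{sec:disc}

A common covariance matrix ties the resolution of each item to that of all the others. We have shown that this confines the robustness of likelihood-based mixture imputation: it holds under the conditions of Theorem \ref{thm:con}, and it can fail under an arbitrarily small amount of zero-inflation. The term $\eta\log G$ disappears if zeros are kept out of the Gaussian likelihood, as in a two-part model.

Our results concern near-maximizers of the likelihood. They do not cover an EM run that stops far below the maximum. They also leave open how well the items with $\eta_j=\eta$ are imputed, and whether the logarithm in Theorem \ref{thm:size}(b) can be removed.

\appendix
\section{Preliminary lemmas}

The letters $c$ and $C$ denote positive constants that may change from line to line. Write $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma^{-1}v$, and let $m^{[\lambda]}$ be the mixture $m$ with $\Sigma$ replaced by $\lambda\Sigma$. In dimension $d$, direct comparison of normal densities gives
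\begin{align}
m(y)&\le2^{d/2}\exp(\|y-y'\|_\Sigma^2/2)\,m^{[2]}(y'),\label{shift}\\
|\phi_\Sigma(y')-\phi_\Sigma(y)|&\le C_d\,\rho\,\phi_{2\Sigma}(y)\qquad\text{if }\|y-y'\|_\Sigma\le\rho\le1.\label{osc}
\end{align}
In the first three lemmas, $V_1,\dots,V_N$ are independent with a law $P$ on $\mathbb R^d$ whose density is at most $B$, and $P_N$ is their empirical law. In the first two, constants depend only on $d$ and $B$. The first proof is a sample compression argument in the manner of Littlestone and Warmuth (1986).

\begin{lemma}\label{lem:cover}
With probability tending to one, for every $k$ and every ellipsoid $\mathcal E$, any union of $k$ translates of $\mathcal E$ contains at most $2k+CN(k|\mathcal E|)^{1/2}+C\log N$ sample points. Here $|\mathcal E|$ is the volume.
\end{lemma}

\pf Center $\mathcal E$ at the origin. Assign each covered point to one translate, and choose a leader in each nonempty group. Suppose that $u+d$ other points are covered, with $u\ge1$. Their differences from their leaders lie in $2\mathcal E$ and almost surely span $\mathbb R^d$. Choose $d$ of these differences, $e_1,\dots,e_d$, with the largest absolute determinant. By Cramer's rule, all the differences lie in $\Pi=\{\sum_lt_le_l:|t_l|\le1\}$. The convex hull of the $\pm e_l$ lies in $2\mathcal E$, so $|\Pi|\le d!\,2^d|\mathcal E|$. Thus the remaining $u$ points lie in the union $W$ of the translates of $\Pi$ by the leaders. The set $W$ is determined by the leaders and $d$ pairs of points, and $|W|\le Ck|\mathcal E|$.

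Fix $u$. There are at most $(eN/u)^{2u}N^{2d}$ ways to choose at most $u$ leaders, $d$ pairs, and $u$ further indices. For each choice, the probability that $|W|\le(u/N)^2/(e^3B)$ and that the $u$ further points lie in $W$ is at most $(u/N)^{2u}e^{-3u}$. The product is $N^{2d}e^{-u}$, whose sum over $u\ge(2d+1)\log N$ tends to zero. Outside these events, $u<k$, or $u<(2d+1)\log N$, or $(u/N)^2\le Ck|\mathcal E|$. At most $k+d+u$ points are covered, which proves the lemma. \qed

\begin{lemma}\label{lem:lik}
With probability tending to one, the following hold for all finite mixtures $m$ on $\mathbb R^d$ with a common covariance $\Sigma$.

\emph{(a)} If $\det\Sigma\ge N^{-2}$, then $P_N(\log_+m)^2\le C$.

\emph{(b)} If $m$ has at most $G\le N/4$ components, then $P_N\log m\le C-c(G^2\det\Sigma)^{-1/d}$.
\end{lemma}

\pf (a) For $t\ge1$, take a maximal subset of $\{m\ge t\}$ with pairwise $\|\cdot\|_\Sigma$-distances above 2, and let $k$ be its size. The unit balls around its points are disjoint, and $m^{[2]}\ge ct$ on them by (\ref{shift}). Hence $k(\det\Sigma)^{1/2}\le C/t$ and $k\le CN/t$. The balls of radius 2 cover $\{m\ge t\}$, so Lemma \ref{lem:cover} gives
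\[
P_N(m\ge t)\le Ct^{-1/2}+CN^{-1}\log N .
\]
Since $m\le N$, integrating against $2t^{-1}\log t$ over $[1,N]$ proves (a).

(b) Put $\lambda=(G^2\det\Sigma)^{-1/d}$. If $\lambda\le1$, use (a). Otherwise, with $\Delta(y)=\min_g\|y-\mu_g\|_{\lambda\Sigma}$,
\[
\log m\le\log m^{[\lambda]}+\tfrac d2\log\lambda-\tfrac12(\lambda-1)\Delta^2 .
\]
Since $\det(\lambda\Sigma)=G^{-2}$, part (a) applies to $m^{[\lambda]}$. The set $\{\Delta\le\rho\}$ is a union of $G$ translates of an ellipsoid of volume $C_d\rho^d/G$. For a small constant $\rho$ and large $N$, it contains at most $3N/4$ points by Lemma \ref{lem:cover}. Therefore $P_N\log m\le C+\frac d2\log\lambda-(\lambda-1)\rho^2/8\le C-c\lambda$. \qed

For a continuous function $F$, let $\omega_{\rho,\Sigma}F(y)=\sup\{|F(y')-F(y)|:\|y'-y\|_\Sigma\le\rho\}$.

\begin{lemma}\label{lem:ulln}
Fix $K\ge1$ and $G_N=o(N)$, and let $\mathcal S_N=\{\Sigma:\|\Sigma\|\le K,\ \det\Sigma\ge G_N^{-2}\}$.

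\emph{(a)} For fixed $\rho\in(0,1]$, we have $|P_NF-PF|\le P\omega_{\rho,\Sigma}F+o_p(1)$, uniformly over $\Sigma\in\mathcal S_N$ and continuous $F$ with $|F|\le1$.

\emph{(b)} Let $b$ be a positive bounded Lipschitz function with $P|\log b|<\infty$. Then $(P_N-P)\log(am+b)=o_p(1)$, uniformly over $0\le a\le K$ and finite mixtures $m$ with common covariance in $\mathcal S_N$.
\end{lemma}

\pf (a) The eigenvalues of $\Sigma$ lie in $[K^{1-d}N^{-2},K]$. Rounding the entries of $3\Sigma/4$ gives a matrix $\Sigma'$ with $\Sigma/2\preceq\Sigma'\preceq\Sigma$ that takes only $N^{O(1)}$ values. Tile $\mathbb R^d$ by the images under $\Sigma'^{1/2}$ of cubes of side $\rho/\sqrt d$. These cells have $\|\cdot\|_\Sigma$-diameter at most $\rho$, and $O(G_N)$ of them meet a fixed ball $\mathcal B$. Merge the others into one cell.

The sum $\xi$ of $|P_N-P|$ over the cells has mean $O\{(G_N/N)^{1/2}\}$. By the bounded differences inequality, its maximum over $\Sigma'$ is $o_p(1)$. Replacing $F$ by its supremum or infimum on each cell gives
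\[
|P_NF-PF|\le P\omega_{\rho,\Sigma}F+2P(\mathcal B^c)+\xi .
\]
Now let $\mathcal B$ grow.

(b) We have
\begin{equation}\label{ui}
\log b\le\log(am+b)\le C+\log_+m,\qquad P(\log_+m)^2\le Pm\le B .
\end{equation}
By (\ref{ui}) and Lemma \ref{lem:lik}(a), truncating $\log(am+b)$ to $[-t,t]$ changes both integrals by a uniformly small amount when $t$ is large. The truncated function $F$ is an $e^t$-Lipschitz function of $am+b$. Hence (\ref{osc}) gives $P\omega_{\rho,\Sigma}F\le Ce^t\rho$. Apply (a) to $F/t$, let $\rho\to0$, and then let $t\to\infty$. \qed

We return to $\mathbb R^p$. Let $D_G=\mathrm{diag}(G,1,\dots,1)$, and call $\Sigma$ \emph{$(G,K)$-regular} if $K^{-1}I\preceq D_G\Sigma D_G\preceq KI$. Define the normalized likelihood of a record by
\[
h_{m,G}(O)=G^{-\mathbf 1(1\in Z)}\,m_R(Y_R).
\]
The next lemma uses a companding grid from quantization theory (Graf and Luschgy, 2000).

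\begin{lemma}\label{lem:net}
For $\epsilon\in(0,1]$ and $K\ge1$ there is $A=A(\epsilon,K,p)$ with the following property. For every $G$ and every $(G,K)$-regular $\Sigma$, some $m^\dagger\in\M_{\lceil\epsilon G\rceil}$ with covariance $\Sigma$ satisfies $h_{m^\dagger,G}(O)\ge\exp\{-A(1+\|Y_R\|^3)\}$ for all records.
\end{lemma}

\pf Put $J=\lceil\lceil\epsilon G\rceil/2\rceil$. Take as means the $2J-1$ points on the first axis with coordinates $\pm\{(J/g)^2-1\}$, $g=1,\dots,J$. Give weight at least $1/2$ to the origin and at least $1/(2G)$ to each point. Rounding $(1+|x|)^{-1/2}$ up to a multiple of $1/J$ shows that each real $x$ is within $4(1+|x|)^{3/2}/(\epsilon G)$ of one of these coordinates.

If $1\notin R$, all components have the same marginal, a centered normal with eigenvalues in $[K^{-1},K]$. If $1\in Z$, keep only the component at the origin. If $1\in S$, keep only the nearest component, whose weight is offset by the factor $G$ in its density. Each case gives the bound. \qed

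\section{Proofs of the theorems}

\subsection*{Proof of Theorem \ref{thm:cov}}

Let $\hat\eta_j$ be the sample version of $\eta_j$, and let $\hat\eta=\max_j\hat\eta_j$. Then $(\hat\eta-\eta)\log n=o_p(1)$. With probability tending to one, each type has at least $4wn/5$ records, Lemma \ref{lem:lik} holds within each type, and $n^{-1}\sum_i\|Y_i\|^3\le B+1$. Lemma \ref{lem:net} with $\epsilon=K=1$, applied to an item attaining $\hat\eta$, gives
\begin{equation}\label{low}
L_n(G)\ge\hat\eta\log G-C .
\end{equation}

For the upper bound, take $m\in\M_G$ and put $\tilde\Sigma=(\Sigma^{-1}+I)^{-1}$, so that $\tilde\Sigma\preceq\Sigma$ and $\tilde\Sigma\preceq I$. Order the items in any way. Let $v_j\le1$ be the variance of item $j$ given its predecessors under $N(0,\tilde\Sigma)$. A record of type $(Z,S)$ has likelihood $m_Z(0)\,m(Y_S\mid Y_Z=0)$. Conditioning reduces normal variances, so
\[
m_Z(0)\le(\det\tilde\Sigma_{ZZ})^{-1/2}\le\prod_{j\in Z}v_j^{-1/2}.
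\]
The conditional density is a common-covariance mixture with at most $G$ components. By Lemma \ref{lem:lik}(b), its average logarithm within the type is at most $C$.

For complete records without zeros we need more. Completing the square gives
\[
m(y)e^{-\|y\|^2/2}=a\,\tilde m(y),\qquad a\le\det(I+\Sigma)^{-1/2},
\]
where $\tilde m\in\M_G$ has covariance $\tilde\Sigma$. Apply Lemma \ref{lem:lik}(b) to $\tilde m$, and add the contributions of all types. With $\kappa=G^2\det\tilde\Sigma=G^2\prod_jv_j$, we obtain
\begin{equation}\label{key}
\begin{split}
l_n(m)\le{}&\hat\eta\log G+C-\Big(\frac{\hat\eta}2\log\kappa+c\kappa^{-1/p}\Big)\\
&-\frac12\sum_j(\hat\eta-\hat\eta_j)\log\frac1{v_j}-c\log\det(I+\Sigma).
\end{split}
\end{equation}
The expression in large parentheses is bounded below, and the other subtracted terms are nonnegative. Together with (\ref{low}), this proves the claim on $L_n(G)$.

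For a fit, (\ref{low}) and (\ref{key}) bound each subtracted term above. Hence $\|\Sigma\|\le C$ and $C^{-1}\le\kappa\le C$. Since $\det\Sigma=\det\tilde\Sigma\,\det(I+\Sigma)$, the first two claims in (\ref{cov}) follow. If $\eta_j<\eta$, place item $j$ last. Then $1/v_j=1+(\Sigma^{-1})_{jj}$ is bounded. \qed

\subsection*{Proof of Theorem \ref{thm:bic}}

Let item 1 attain $\eta$. The inverse of the conditional covariance of the other items given $y_1$ is a principal block of $\Sigma^{-1}$. By (\ref{cov}), this conditional covariance has eigenvalues in $[c,C]$, and so $G^2\Sigma_{11}\le C$. Thus $D_G\Sigma D_G$ has a bounded diagonal and a determinant bounded below. It follows that all fits are $(G,K)$-regular for a fixed $K$.

Write $t=G\log n/n$. Up to a term free of $G$,
\[
-\frac{\mathrm{BIC}(G)}{2n}=\eta\log t-\frac{p+1}2\,t+\{L_n(G)-\eta\log G\}.
\]
The term in braces is bounded by Theorem \ref{thm:cov}. Hence, with probability tending to one, the maximizing $t$ lies in a fixed compact interval in $(0,\infty)$, which we take to contain $2\eta/(p+1)$ in its interior. Call the corresponding range of $G$ the window. The first two terms have their unique maximum at $t=2\eta/(p+1)$. It therefore suffices to show that the term in braces oscillates by $o_p(1)$ over the window. We use a replication argument like the one behind Zador's theorem (Graf and Luschgy, 2000).

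\medskip\noindent\textit{Step 1: upper bound.}
Fix $\epsilon\in(0,1)$. With $A$ from Lemma \ref{lem:net}, put $b(O)=\epsilon\exp\{-A(1+\|Y_R\|^3)\}$ and
\[
\Lambda=\limsup_{G\to\infty}\ \sup_m E\log(h_{m,G}+b),
\]
where the supremum is over $m\in\M_G$ with $(G,K)$-regular covariance. Within each type, $h_{m,G}=a\bar m(Y_S)$, where $a\le K^{p/2}$ and $\bar m$ is a mixture whose covariance has norm at most $K$ and determinant at least $K^{-p}G^{-2}$. So $\Lambda$ is finite by (\ref{ui}), and Lemma \ref{lem:ulln}(b) applies within each type. Uniformly over the window,
\begin{equation}\label{up}
L_n(G)-\eta\log G\le\Lambda+o_p(1).
\end{equation}

\noindent\textit{Step 2: replication.}
We claim that there is $G_0$ such that, for every $k\ge1$, some $m^{(k)}\in\M_{kG_0}$ with $(kG_0,K)$-regular covariance satisfies
\begin{equation}\label{rep}
E\log(h_{m^{(k)},kG_0}+b)\ge\Lambda-\epsilon .
\end{equation}

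For $\tau\in(0,1)$ and integers $l$, let $I_l=[(l-\frac12)\tau,(l+\frac12)\tau)$. For $l\ne0$, cut $I_l$ into $k$ equal pieces, and let $T$ map each piece onto $I_l$ with slope $k$. On $I_0$, let $T$ be the identity. Write $TO$ for the record in which $y_1$, if observed, is replaced by $Ty_1$.

Given $m\in\M_G$ with $(G,K)$-regular covariance $\Sigma$, build $m^{(k)}$ with covariance $D_k^{-1}\Sigma D_k^{-1}$ as follows. A component with $\mu_{g1}\notin I_0$ is replaced by $k$ components of weight $\alpha_g/k$, whose first mean coordinates are the preimages of $\mu_{g1}$ under $T$. A component with $\mu_{g1}\in I_0$ keeps its weight, and $\mu_{g1}$ becomes $\mu_{g1}/k$. The other mean coordinates are unchanged.

Define $h^\circ$ like $h_{m,G}$, with two changes when $y_1$ is observed. Keep only the components with $\mu_{g1}$ in the same interval $I_l$ as $y_1$, and put $h^\circ=0$ if $y_1\in I_0\setminus\{0\}$. Then
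\[
h_{m^{(k)},kG}(O)\ge h^\circ(TO).
\]
Indeed, compression multiplies each density by $k$. For $y_1\notin I_0$ this cancels the division of the weights, and for $y_1=0$ it cancels the change of normalization. If $y_1$ is missing, the marginal is unchanged.

Put $F=\log(h^\circ+b)$. We make three comparisons.

First, $|\log b(TO)-\log b(O)|\le CA\tau(1+\|Y\|^2)$. Hence $E\log(h_{m^{(k)},kG}+b)\ge EF(TO)-O(\tau)$.

Second, $T$ preserves Lebesgue measure and moves points by at most $\tau$. So the densities of $TO$ within types are at most $B$. They converge in $L^1$ to those of $O$ as $\tau\to0$, uniformly in $k$. This is clear for continuous functions with compact support, and it extends because push-forward is an $L^1$ contraction. By (\ref{ui}), the functions $F$ are uniformly integrable under all these laws. Hence $EF(TO)-EF(O)\to0$ as $\tau\to0$, uniformly in $k$, $G$ and $m$.

Third, fix $\tau$, and let $\zeta$ be the distance from $y_1$ to the endpoints of the $I_l$. If $y_1$ is observed and not in $I_0\setminus\{0\}$, then
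\[
0\le h_{m,G}-h^\circ\le CG\exp\{-G^2\zeta^2/(2K)\},
\]
which tends to zero almost surely as $G\to\infty$. The event that $y_1$ is observed and lies in $I_0\setminus\{0\}$ has probability tending to zero with $\tau$. By uniform integrability,
\[
\lim_{\tau\to0}\ \limsup_{G\to\infty}\ \sup_m\{E\log(h_{m,G}+b)-EF(O)\}=0 .
\]
Choose $\tau$ small. Then choose a large $G_0$ and an $m$ that nearly attain $\Lambda$. This proves (\ref{rep}).

\medskip\noindent\textit{Step 3: lower bound.}
For $G$ in the window, take the largest $k$ with $kG_0+\lceil\epsilon kG_0\rceil\le G$. Let $m^\dagger$ be the mixture of Lemma \ref{lem:net} for the covariance of $m^{(k)}$. Then $(m^{(k)}+\epsilon m^\dagger)/(1+\epsilon)$ belongs to $\M_G$. By Lemma \ref{lem:ulln}(b) and (\ref{rep}), uniformly over the window,
\[
L_n(G)\ge\hat\eta\log(kG_0)+\Lambda-\epsilon-\log(1+\epsilon)-o_p(1)\ge\eta\log G+\Lambda-3\epsilon-o_p(1).
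\]
With (\ref{up}), the oscillation is at most $3\epsilon+o_p(1)$. Since $\epsilon$ is arbitrary, the proof is complete. \qed

\subsection*{Proof of Theorem \ref{thm:inc}}

By (\ref{cov}), there is a constant $s>0$ such that, with probability tending to one, every fit imputes $y_j$ from mixtures of normals with variances at least $s^2$. The average imputation distribution among the nonrespondents therefore belongs to
\[
\mathcal C=\{\nu*N(0,s^2):\nu\ge0,\ \nu(\mathbb R)\le1\}.
\]
This set is convex and weak-$*$ compact in the dual of $C_0(\mathbb R)$. It does not contain the distribution $Q_j$ of $y_j$ given $j\notin R$. The separation theorem gives $U\in C_0(\mathbb R)$ with
\[
\delta'=\inf_{Q\in\mathcal C}\int U\,dQ-\int U\,dQ_j>0 .
\]
By uniform approximation we may take $U$ Lipschitz. The law of large numbers now gives the claim with $\delta=\delta'\pr(j\notin R)/2$. \qed

\subsection*{Proof of Theorem \ref{thm:con}}

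Let $f$ be the density of $Y$. Assumptions (\textit{B1})--(\textit{B3}) hold, and (\ref{low}) and (\ref{key}) are valid with $\hat\eta=0$. With probability tending to one they give $|L_n(G)|\le C$, and hence $\hat G\le Cn/\log n$. They also give $\|\hat\Sigma\|\le C$ and $\det\hat\Sigma\ge c\hat G^{-2}$. Thus Lemma \ref{lem:ulln} applies to every marginal of $\hat m$.

Finite common-covariance mixtures approximate $f$ in Kullback--Leibler divergence. To see this, note that $(1-\epsilon)f*\phi_{s^2I}+\epsilon\phi_I$ has the form $\nu*\phi_{s^2I}$ for $s<1$. By Fatou's lemma, its expected logarithm has lower limit at least $E\log f+\log(1-\epsilon)$ as $s\to0$. For fixed $s$, replace $\nu$ by $(1-\epsilon)\nu_k+\epsilon\delta_0$, where the $\nu_k$ are finitely supported and converge weakly to $\nu$, and apply Fatou's lemma again.

Passing to the observed data does not increase the divergence, and a fixed mixture has penalty $o(n)$. Hence $l_n(\hat m)\ge E\log f_R(Y_R)-o_p(1)$. Apply Lemma \ref{lem:ulln}(b) with $b$ equal to $\epsilon$ times the standard normal density. It shows that the observed-data divergence from $f$ to $(\hat m+\epsilon\phi_I)/(1+\epsilon)$ is at most $\epsilon+o_p(1)$. Let $\pi$ be the complete-case probability. Pinsker's inequality gives $\int\pi|\hat m-f|=o_p(1)$. For every $t>0$,
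\[
\int(f-\hat m)_+\le\pr\{\pi(Y)<t\}+t^{-1}\int\pi|\hat m-f| ,
\]
so $\|\hat m-f\|_1=o_p(1)$.

Fix a pattern $r$, and let $H_m(y_r)=E_m(U\mid y_r)$. Moving $y_r$ by at most $\rho$ in $\|\cdot\|_{\Sigma_{rr}}$ translates the conditional law of each component by at most $\rho\|\Sigma\|^{1/2}$. By (\ref{osc}), it changes the posterior component probabilities by at most $C\rho\,m_r^{[2]}/m_r$ in total. Under $f_r$, the ratio $m_r^{[2]}/m_r$ exceeds $\rho^{-1/2}$ with probability at most
\[
\pr(m_r<f_r/2)+\pr(m_r^{[2]}>\rho^{-1/2}f_r/2)\le2\|m-f\|_1+2\rho^{1/2}.
\]
So the mean oscillation of $H_{\hat m}$ is at most $C(\rho^{1/2}+\|\hat m-f\|_1)$. By Lemma \ref{lem:ulln}(a), the sample and population means of $H_{\hat m}$ within the pattern differ by $o_p(1)$. Finally, $\int|H_{\hat m}-H_f|f_r\le2\|U\|_\infty\|\hat m-f\|_1$, and $E\{H_f(Y_R)\}=\theta$ by missingness at random. \qed

\subsection*{Proof of Theorem \ref{thm:slow}}

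We first show that (\ref{cov}) survives, with another constant, if the zeros of $y_1$ are moved arbitrarily within $[-n^{-2},n^{-2}]$. Let $l_n'$ be the perturbed criterion. The mixture used for (\ref{low}) loses only a constant, so a fit for $l_n'$ satisfies $l_n'(m)\ge\hat\eta\log G-C$.

Every marginal density of $m$ is at most $(\det\tilde\Sigma)^{-1/2}=G\kappa^{-1/2}$, and the complete records without zeros are unchanged. Hence
\[
-C\le l_n'(m)\le C+\log(G\kappa^{-1/2})-c\kappa^{-1/p}.
\]
This gives $\kappa^{-1/p}\le C\log n$. The smallest eigenvalue of $\Sigma$ is therefore at least $\det\tilde\Sigma\ge n^{-3}$ for large $n$. By (\ref{shift}), $l_n'(m)\le l_n(m^{[2]})+C$. Applying (\ref{key}) to $m^{[2]}$ proves (\ref{cov}). By translation, the atom may be placed at any point.

Let $\psi_0$ be a smooth density supported in $[-1/4,1/4]$, and put $n_0=1$. At stage $k\ge1$, put $\epsilon_k=4^{-k}/n_{k-1}$ and consider the law
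\[
P_k=\Big(1-\sum_{l=1}^k\epsilon_l\Big)\psi_0+\sum_{l=1}^{k-1}\epsilon_l\psi_l+\epsilon_k\delta_k
\]
for $y_1$. After translation it satisfies (\textit{B1})--(\textit{B3}). So there is $s_k>0$ such that, with probability tending to one, all fits of order at most $G_n$ impute $y_2$ with component variance at least $s_k^2$, however the ties are moved within distance $n^{-2}$. Such a normal puts mass at least $2\Phi\{-1/(2s_k)\}$ outside $[0,1]$, where $\Phi$ is the standard normal distribution function. Hence all these fits have $\hat\theta(m)\ge b_k=\frac23\Phi\{-1/(2s_k)\}$, with probability tending to one.

Choose $n_k>4^kn_{k-1}$ so large that this probability is at least $1-1/k$ and $a_{n_k}\le b_k$. Put $\psi_k(x)=n_k^2\psi_0\{n_k^2(x-k)\}$. The density
\[
\Big(1-\sum_{k\ge1}\epsilon_k\Big)\psi_0+\sum_{k\ge1}\epsilon_k\psi_k
\]
is smooth and unbounded, and it has all moments. It is within $4^{-k}/n_k$ in total variation of $P_k$ with $\delta_k$ replaced by $\psi_k$. At $n=n_k$, the event in the theorem therefore has probability at least $1-1/k-4^{-k}$. \qed

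\subsection*{Proof of Theorem \ref{thm:size}}

(a) Take $\mathcal A=\bigcup_{l=0}^{k-1}[l/k,(l+\epsilon/3)/k]$. The density of $y_2$ is at most $3/\epsilon$ for every $k$. So Theorem \ref{thm:cov} gives a lower bound $s^2$ on the imputation variance that does not depend on $k$. A normal density with variance at least $s^2$ has variation at most $1/s$. It therefore gives $\mathcal A$ mass at most $(\epsilon/3)\{1+1/(ks)\}$. For $k\ge1/s$ we get $\hat\theta(m)\le q+2\epsilon/3+o_p(1)$, uniformly over the fits.

(b) In this part $c$ and $C$ are absolute constants. Write $G=\hat G$ and $\sigma^2=\hat\Sigma_{11}$, let $s^2=1/(\hat\Sigma^{-1})_{22}$, and put $H=-\eta\log\eta-(1-\eta)\log(1-\eta)$. By Theorem \ref{thm:bic} and its proof, both $G$ and $1/\sigma$ are of order $n/\log n$, and Lemma \ref{lem:ulln} applies.

Let $a$ be the total weight of the components with $\mu_{g1}<1/2$. The fitted density of $y_1$ at zero is at most $\{a+o_p(1)\}/\sigma$, and its mass on $[1,2]$ is at most $1-a+o_p(1)$. Use Lemma \ref{lem:ulln}(b) with $b=\epsilon$, followed by Jensen's inequality. Within either type with $y_1\ne0$, the average log-likelihood is at most $\log(1-a+2\epsilon)+o_p(1)$. Among complete records with $y_1=0$, the average of $\log\hat m(y_2\mid y_1=0)$ is at most $\epsilon+o_p(1)$. Maximizing over $a$ and letting $\epsilon\to0$ gives
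\[
l_n(\hat m)\le\eta\log(1/\sigma)-H+o_p(1).
\]
Using Lemma \ref{lem:lik}(b) instead for the complete records without zeros gives
\[
l_n(\hat m)\le\eta\log(1/\sigma)+C-c/(G\sigma s)+o_p(1).
\]
Use the first bound when $G\sigma s$ exceeds a small absolute constant, and the second otherwise. In both cases,
\begin{equation}\label{exup}
l_n(\hat m)\le\eta\log(CGs)-H+o_p(1).
\end{equation}

For a competitor, put $\lambda=\{\log(1/\eta)\}^{1/2}$. Let $u_J$ be the equally weighted mixture with means $(g-\frac12)/J$, $g=1,\dots,J$, and standard deviation $\lambda/J$. By Poisson summation, the same sum taken over all integers $g$ is within $2\sum_{k\ge1}\eta^{2\pi^2k^2}\le\eta^2$ of one. At $t\in[0,1]$, the terms with $g\le0$ add up to at most $\exp\{-t^2J^2/(2\lambda^2)\}$ times half the full sum at zero. The terms with $g>J$ are bounded in the same way. So, if $\lambda/J\le\eta$,
\[
u_J(t)\ge\chi(t)=1-\eta^2-\frac{1+\eta^2}2\Big\{e^{-t^2/(2\eta^2)}+e^{-(1-t)^2/(2\eta^2)}\Big\}\qquad(0\le t\le1).
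\]
For $\eta\le1/4$ we have $\chi\ge0.3$, and hence $\int_0^1\log\chi\ge-C\eta$.

Take $J_2=\lceil\lambda/\eta\rceil$ and $J_1=\lfloor G/J_2\rfloor-1$. The mixture
\[
\{\eta\,\phi_{\lambda^2/J_1^2}(y_1)+(1-\eta)\,u_{J_1}(y_1-1)\}\,u_{J_2}(y_2)
\]
belongs to $\M_G$. The law of large numbers for $\log\chi$ gives $L_n(G)\ge\eta\log(cG\eta/\lambda^2)-H-o_p(1)$. Comparing with (\ref{exup}), we get $s\ge s_1=c\eta/\log(1/\eta)$ with probability tending to one. We may assume $s_1\le1/4$.

The average imputation distribution $Q$ is then a convolution with $N(0,s_1^2)$. Since $\phi_{s_1^2}(x)^2=e\,\phi_{s_1^2}(x-s_1)\phi_{s_1^2}(x+s_1)$, the Cauchy--Schwarz inequality gives
\[
Q([0,s_1])^2\le e\,Q([-s_1,0])\,Q([s_1,2s_1]).
\]
If the distribution function of $Q$ were uniformly within $s_1/20$ of $F_2$, this would imply $0.81\le0.11e$, which is false. Finally, $\hat F_2$ is the average of $F_2$ and the distribution function of $Q$, up to $o_p(1)$ uniformly. So its error is at least $s_1/50$ with probability tending to one. \qed

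\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}\small
\item Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \textit{Proceedings of the 38th International Conference on Machine Learning}.
\item Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
\item Day, N. E. (1969). Estimating the components of a mixture of normal distributions. \textit{Biometrika} 56, 463--474.
\item Di Zio, M., Guarnera, U. and Luzi, O. (2007). Imputation through finite Gaussian mixture models. \textit{Computational Statistics \& Data Analysis} 51, 5305--5316.
\item Graf, S. and Luschgy, H. (2000). \textit{Foundations of Quantization for Probability Distributions}. Springer.
\item Javaras, K. N. and van Dyk, D. A. (2003). Multiple imputation for incomplete data with semicontinuous variables. \textit{Journal of the American Statistical Association} 98, 703--715.
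\item Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. \textit{Biometrika} 98, 119--132.
\item Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.
\item Loaiza-Ganem, G., Ross, B. L., Cresswell, J. C. and Caterini, A. L. (2022). Diagnosing and fixing manifold overfitting in deep generative models. \textit{Transactions on Machine Learning Research}.
\item Sang, H. and Kim, J. K. (2018). Semiparametric fractional imputation using Gaussian mixture models for handling multivariate missing data. arXiv preprint, September 2018.
\item Schuster, E. F. and Gregory, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. \textit{Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface}, 295--298.
\item Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \textit{Biometrika} 100, 623--640.
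\item Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
\end{list}

\end{document}
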